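# Minimax Rates for Cluster-Aided Mobility Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cluster-aided predictor forecasts the next location of one user from the trajectories of a whole population. Jeong, Leconte and Proutiere built such a predictor, CAMP, on a Dirichlet process mixture of Markov chains. They showed that its limiting error, for infinitely many users, is at most an identification gap, but gave neither a rate nor a bound on this gap. We provide both. Suppose that $N$ users make $n$ transitions each and form $k$ clusters. Once $n$ exceeds a power of $\log N$, the squared Hellinger distance between CAMP and the predictor that knows the true prior is at most $\min\{k,N\}/(nN)$ in expectation, up to logarithmic factors. For an arbitrary prior, $k$ is replaced by $n^{d/2}$, where $d$ is the number of free transition probabilities. Both rates are minimax optimal up to logarithmic factors when $k\le n^{d/2}$. We also prove that the worst-case identification gap is $e^{-\Theta(n)}$. The results need no mixing, stationarity or separation assumption. The main tool is an inequality that controls the prediction of the next transition by predictions of earlier ones, and is proved by deleting cycles from the trajectory.

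## I. Introduction

A short trajectory says little about the habits of the user who produced it. A service provider, however, holds the trajectories of many users, and some of them move in similar ways. It is natural to ask how much the rest of the population can improve the prediction of one user's next move.

Jeong, Leconte and Proutiere [1] study this question when user $u$ follows a Markov chain whose kernel $\theta^u$ is drawn from an unknown prior $\mu$. Their predictor CAMP places a Dirichlet process prior $g$ on $\mu$ and conditions on all trajectories $X^{\mathcal U}$. Their main theorem assumes that lengths are bounded and that $\mu$ is in the Kullback–Leibler support of $g$. It states that, almost surely,

$$
\lim_{|\mathcal U|\to\infty}\big|E_g[\theta^u_{ij}|X^{\mathcal U}]-E_\mu[\theta^u_{ij}|X^u]\big|\le\sup_\nu\big|E_\nu[\theta^u_{ij}|X^u]-E_\mu[\theta^u_{ij}|X^u]\big|, \tag{1}
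$$

where $\nu$ ranges over the priors under which observable trajectories have the same law as under $\mu$. We call the right-hand side the *identification gap*. It can be positive because a prediction after $n$ transitions depends on the law of $n+1$ transitions.

Inequality (1) does not say whether the gap is small, how many users are needed, or what is gained from clusters. This paper answers these questions for the row $i$ that a prediction uses, namely that of the current location.

- We bound the error of CAMP for every population size and all trajectory lengths (Theorem 3). The bound adapts to an effective number of clusters, which the predictor does not know. Kernels may be periodic, reducible or arbitrarily slow to mix.
- We show that the identification gap is exponentially small in the trajectory length, uniformly over all priors (Theorem 4).
- We prove lower bounds for all predictors (Theorem 5). They show that CAMP is minimax optimal up to logarithmic factors for trajectories of at least polylogarithmic length, and that an exponential term is unavoidable.

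## II. Related work

Competing with a predictor that knows the prior is the empirical Bayes problem. Its rates are well understood for Gaussian and Poisson observations [2], [3]. Chen and Wu [4] use polynomial approximation to bound the Gaussian regret by the Hellinger distance between marginals. Cannella et al. [5] and Ignatiadis and Kankanala [6] show that hierarchical Bayes rules are nearly optimal in such models. There the law of one observation determines the Bayes rule, which fails for trajectories.

The closest results on the identification gap concern binary data. Skibinsky [7] proved a bound $2^{-n}$ for $n$ tosses of a random coin. Li and Yang [8] found the exact exponential base for coins and extended the bound $2^{-n}$ to random monotone maps. Their observations are conditionally i.i.d., and their upper bounds on the gap assume that the law of the data is known. They leave a procedure for finite populations open. We treat Markov chains and finite populations, but do not identify the exponential base.

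For a single stationary chain on a fixed set of at least three states, Han, Jana and Wu [9] showed that the optimal Kullback–Leibler prediction risk has order $(\log n)/n$ without mixing assumptions. They pass from cumulative error to last-step error by averaging predictors over suffixes. For sources with infinite memory, this adds a term that depends on the source alone [10], and so does not decrease with $N$. Work on mixtures of Markov chains [11], [12] mainly aims at recovering finitely many separated, ergodic components. We know of no earlier rate for the left-hand side of (1).

Several of our tools are standard. The leave-one-out formula goes back to Datta [13] and is also used in [5], [6]. Lemma 7 follows the approach to posterior contraction of Walker [14] and Zhang [15]. Lemma 1 uses moment matching as in [16], and the lower bounds use moment matching and Assouad's method [17]. Extrapolating from smaller samples is the principle of the generalized jackknife [18]. The new ingredient is its implementation on the cycles of a trajectory (Lemmas 8–10).

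## III. Models and Objectives

### A. Collected Data

A set $\mathcal U$ of $N$ users moves among $L$ locations. The allowed moves form a known, strongly connected directed graph with edge set $\mathcal E$, in which every location has at least two successors. This includes the complete graph with loops, and the complete graph without loops when $L\ge3$.

We observe $X^u=(X^u_0,\dots,X^u_{n^u})$ for each user $u$. The initial location $a^u$ and the number of transitions $n^u\ge1$ are arbitrary and fixed. Random lengths that are independent of the movements are covered by conditioning. Put

$$
\bar n=\max_u n^u,\qquad \Lambda=\log(eN\bar n).
$$

### B. Mobility Models

Let $\Theta$ be the set of stochastic matrices that vanish outside $\mathcal E$. Its dimension is $d=|\mathcal E|-L$. The kernel that chooses a successor uniformly is denoted by $\theta^{\rm un}$. For $x=(x_0,\dots,x_n)$ and $\nu\in\mathcal P(\Theta)$, write

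$$
P_\theta(x)=\prod_{t<n}\theta_{x_tx_{t+1}},\qquad P_\nu(x)=\int P_\theta(x)\,\nu(d\theta),\qquad P^*(x)=\max_{\theta\in\Theta} P_\theta(x).
$$

Let $P^{a,n}_\nu$ be the resulting law on trajectories from $a$ with $n$ transitions, and let $P^u_\nu=P_\nu^{a^u,n^u}$.

We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for Kullback–Leibler divergence, and $H^2(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$. Recall that $\mathrm{TV}^2\le H^2\le\min\{2\mathrm{TV},\mathrm{KL}\}$ and

$$
H^2(p,q)\le\sum_j\frac{(p_j-q_j)^2}{p_j+q_j}\le2H^2(p,q). \tag{2}
$$

### C. Bayesian Framework, Clusters, and Objectives

Independently across users, $\theta^u\sim\mu$ and $X^u$ is a Markov chain with kernel $\theta^u$. Under a prior $\nu$, the law of the next location is

$$
q_\nu(x)=\big(E_\nu[\theta_{x_nj}\mid x]\big)_j=\big(P_\nu(x,j)/P_\nu(x)\big)_j .
$$

A predictor $\hat q$ maps $X^{\mathcal U}$ to a distribution on locations. Its *regret* for user $u$ is

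$$
R^u(\hat q,\mu)=\mathbb E\,H^2\big(q_\mu(X^u),\hat q\big).
$$

The regret bounds the mean squared error of each entry of $\hat q$. Moreover, choosing the most likely location under $\hat q$ loses at most $2\sqrt{R^u}$ in expected accuracy against the optimal choice.

A *cluster* is a set of the form

$$
\Big\{\theta\in\Theta:\ \sum_{e\in\mathcal E}\big(\sqrt{\theta_e}-\sqrt{\theta^\circ_e}\big)^2\le1/\bar n\Big\},\qquad\theta^\circ\in\Theta .
$$

Users in one cluster need not have the same kernel. Let $\mathcal M_k$ be the set of priors supported on a union of $k$ clusters. For any prior, define the *effective number of clusters*

$$
k_\mu=\inf\Big\{J+\sum_{v\in\mathcal U}\mathrm{TV}(P^v_\mu,P^v_{\mu'}):\ J\ge1,\ \mu'\text{ is supported on }J\text{ points}\Big\}.
$$

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on the graph and on the parameters $\alpha,\kappa$ of Section IV.

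**Lemma 1.** If $\mu$ is supported on $k$ points, then $k_\mu\le k$. If $\mu$ gives mass at least $1-\omega$ to a union of $k$ clusters, then $k_\mu\le Ck\Lambda^d+N\omega$. Every prior satisfies $k_\mu\le C\bar n^{d/2}\Lambda^d$.

*Proof.* See Appendix A. $\square$

## IV. Bayesian Non-parametric Inference

### A. Dirichlet Process Mixture Model

Let $g=DP(\alpha,G_0)$. A draw from $g$ can be written as $\sum_j\beta_j\delta_{\bar\theta_j}$. Here the atoms $\bar\theta_j$ are i.i.d. with law $G_0$, and $\beta_j=\tilde\beta_j\prod_{l<j}(1-\tilde\beta_l)$ for an independent i.i.d. sequence $\tilde\beta_j\sim\mathrm{Beta}(1,\alpha)$ [19].

We assume that, for some $\kappa>0$,

$$
G_0\big((1-r)\theta+r\Theta\big)\ge r^\kappa\qquad\text{for all }\theta\in\Theta,\ 0<r\le\tfrac12. \tag{3}
$$

This is a condition on the predictor and does not restrict $\mu$. The uniform law, with which CAMP is initialized, satisfies it with $\kappa=d$.

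### B. The CAMP Predictor

As in (1), we analyze the exact posterior mean for fixed $(\alpha,G_0)$:

$$
\hat q^u=\big(E_g[\theta^u_{ij}\mid X^{\mathcal U}]\big)_j,\qquad i=X^u_{n^u}.
$$

For $\mathcal V\subset\mathcal U$, let $\nu_{\mathcal V}=\int\nu\,g(d\nu\mid X^{\mathcal V})$, and put $\nu^u=\nu_{\mathcal U\setminus\{u\}}$.

**Lemma 2.** We have $\hat q^u=q_{\nu^u}(X^u)$. Moreover, $P_{\nu_{\mathcal V}}(x)\ge e^{-C\Lambda}P^*(x)$ for every proper subset $\mathcal V$ of $\mathcal U$ and every $x$ with at most $\bar n$ transitions.

*Proof.* See Appendix B. $\square$

## V. Optimality of CAMP Predictor

Fix a user $u$ and write $n=n^u$. Let $N_u$ be the number of users, including $u$, who start at $a^u$ and make at least $n$ transitions. Let $N_u^+$ be the number of those who make more than $n$. The rate is

$$
r_u=\frac1n\min\Big\{1,\frac{k_\mu}{N_u}\Big\}.
$$

**Theorem 3.** Assume (3). The following hold for every $\mu\in\mathcal P(\Theta)$.

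(i) If $n\ge C\Lambda^5$, then $R^u(\hat q^u,\mu)\le C\Lambda^9r_u$.

(ii) For every $\epsilon>0$, there are constants $C_\epsilon,c_\epsilon>0$ such that, with no restriction on $n$,

$$
R^u(\hat q^u,\mu)\le C_\epsilon\big((N\bar n)^\epsilon r_u+e^{-c_\epsilon n}\big).
$$

(iii) If $N^+_u\ge1$, then $R^u(\hat q^u,\mu)\le C\Lambda^3k_\mu/N_u^+$.

*Proof.* See Appendix C. $\square$

Parts (i) and (ii) apply even if no user has been observed for $n+1$ transitions. The next theorem bounds the right-hand side of (1) at the current location.

**Theorem 4.** For all $\mu$, $a$ and $n$, if $X\sim P_\mu^{a,n}$, then

$$
\mathbb E\sup_{\nu:\ P^{a,n}_\nu=P^{a,n}_\mu}H^2\big(q_\mu(X),q_\nu(X)\big)\le Ce^{-cn}.
$$

*Proof.* See Appendix C. $\square$

No such bound holds for all rows. Take $i\ne a$ and two kernels that agree outside row $i$, never enter $i$ from elsewhere, and send $i$ to different successors. They generate the same trajectories from $a$, so the gap in row $i$ equals one for every $n$.

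**Theorem 5.** Suppose that all users make $n$ transitions. For every $u$ and $k\ge1$,

$$
\inf_{\hat q}\sup_{\mu\in\mathcal M_k}R^u(\hat q,\mu)\ge c\,\frac{\min\{k,n^{d/2},N\}}{nN},
\qquad
\inf_{\hat q}\sup_{\mu\in\mathcal P(\Theta)}R^u(\hat q,\mu)\ge e^{-Cn}.
$$

*Proof.* See Appendix D. $\square$

Lemma 1 and Theorems 3 and 5 together give the minimax rates.

**Corollary 6.** Suppose that all users start at the same location and make $n$ transitions. Let

$$
r(k)=\frac{\min\{k,n^{d/2},N\}}{nN},\qquad \mathcal M_\infty=\mathcal P(\Theta).
$$

If $n\ge C\Lambda^5$, then for every $1\le k\le\infty$,

$$
c\,r(k)\le\inf_{\hat q}\sup_{\mu\in\mathcal M_k}R^u(\hat q,\mu)\le\sup_{\mu\in\mathcal M_k}R^u(\hat q^u,\mu)\le C\Lambda^{d+9}r(k).
$$

For $k=\infty$ and all $n,N$, both middle terms lie between $c\,r(\infty)+e^{-Cn}$ and $C_\epsilon\big((Nn)^\epsilon r(\infty)+e^{-c_\epsilon n}\big)$.

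Theorem 5 with $N=1$ shows that a predictor using only the individual trajectory has worst-case regret at least $c/n$. CAMP improves on this by a factor $N/k$, up to logarithms. Without any cluster structure, the improvement begins at about $n^{d/2}$ users.

The difficulty in Theorem 3 is that posterior contraction controls only the sum of the prediction errors at times $0,\dots,n-1$. To reach time $n$, we delete a small fraction of each cycle of the trajectory. This keeps the current location and tilts the posterior only slightly. Repeating the deletion gives shorter trajectories from which the prediction at time $n$ can be extrapolated. Averaging over the deleted fraction then yields the factor $1/n$.

## VI. Concluding Remarks

We have replaced the limit (1) by finite-sample bounds that adapt to the clusters of the population, and we have shown that the part of the prediction that cannot be learned is exponentially small.

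Several questions remain. The logarithmic factors and the constants in the exponents do not match, and we have not tracked the dependence on $L$. The lower bounds concern the predicted distribution, so the accuracy of its most likely location may converge faster. Finally, like (1), our analysis does not cover the Gibbs sampling error or the data-driven updates of $(\alpha,G_0)$ in the implementation of [1].

## Appendix

### A. Proof of Lemma 1

The first claim is immediate. For the second, suppose first that $\mu$ is supported on one cluster, with centre $\theta^\circ$. Put $\tilde\theta=(1-1/\bar n)\theta^\circ+\theta^{\rm un}/\bar n$. For $e\in\mathcal E$ and $\theta$ in the cluster, we have $\tilde\theta_e\ge1/(L\bar n)$ and $|\sqrt{\theta_e}-\sqrt{\tilde\theta_e}|\le2/\sqrt{\bar n}$. Hence $\theta_e\le C\tilde\theta_e$, and

$$
\sum_e(\theta_e-\tilde\theta_e)^2/\tilde\theta_e\le C/\bar n .
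$$

For each location $i$, draw $\bar n$ independent successors $Y_{i,t}$ from row $i$ of the kernel. Using these in turn generates a trajectory of any length up to $\bar n$, from any initial location. The likelihood ratio of this array under $\theta$ against $\tilde\theta$ is

$$
\prod_{i,t}\big(1+\varphi_i(Y_{i,t})\big)=\sum_{l\ge0}F_l(\theta),\qquad\varphi_i(j)=\theta_{ij}/\tilde\theta_{ij}-1,
$$

where $F_l$ collects the products of $l$ distinct terms $\varphi_i(Y_{i,t})$. It is a polynomial of degree at most $l$ in $\theta$. Under $\tilde\theta$, the terms are independent and centred, with total variance at most $C$. Thus $E_{\tilde\theta}F_l^2\le C^l/l!$.

By Carathéodory's theorem, some $\mu'$ on at most $\binom{K+d}{d}$ points of the cluster has the same moments as $\mu$ up to degree $K$. For every user $v$,

$$
\mathrm{TV}(P^v_\mu,P^v_{\mu'})\le\sum_{l>K}(C^l/l!)^{1/2}.
$$

This is at most $1/N$ for some $K\le C\Lambda$.

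In general, split $\mu$ into $k$ parts supported on clusters and a remainder of mass at most $\omega$. Discretize each part as above, and move the remainder to one further point. This proves the second claim.

Finally, $\theta\mapsto(\sqrt{\theta_e})_e$ maps $\Theta$ into a product of unit spheres of total dimension $d$. So $C\bar n^{d/2}$ clusters cover $\Theta$, which gives the last claim. $\square$

### B. Proof of Lemma 2

In the hierarchical model, the law of $\theta^u$ given $X^{\mathcal V}$ is $\nu_{\mathcal V}$ whenever $u\notin\mathcal V$. Given $\theta^u$, the trajectory $X^u$ is independent of the others. Bayes' rule gives the first claim.

Given $(\theta^{\mathcal V},X^{\mathcal V})$, the law of $\theta^u$ is $(\alpha G_0+\sum_{v\in\mathcal V}\delta_{\theta^v})/(\alpha+|\mathcal V|)$ [20]. Therefore $\nu_{\mathcal V}\ge\frac{\alpha}{\alpha+N}G_0$. Condition (3) with $r=1/(\bar n+1)$ gives

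$$
P_{G_0}(x)\ge r^\kappa(1-r)^{\bar n}P^*(x)\ge e^{-1}r^\kappa P^*(x),
$$

and the second claim follows. $\square$

### C. Proofs of Theorems 3 and 4

We use four lemmas. The first controls the law of the observed transitions.

**Lemma 7.** Let $n'\le\bar n$, and suppose that $N'$ users other than $u$ start at $a$ and make at least $n'$ transitions. Then

$$
\mathbb E\,\mathrm{KL}(P_\mu^{a,n'},P_{\nu^u}^{a,n'})\le C\Lambda^3\min\{1,k_\mu/(N'+1)\}.
$$

*Proof.* Let $\mathcal V=\mathcal U\setminus\{u\}$ and $\Psi(\nu)=\sum_{v\in\mathcal V}H^2(P^v_\mu,P^v_\nu)$. We have $t\log t-t+1\le C(1+\log^+t)(\sqrt t-1)^2$ for $t\ge0$. By Lemma 2, the divergence in the statement is therefore at most $C\Lambda H^2(P_\mu^{a,n'},P_{\nu^u}^{a,n'})$. This squared distance is at most $2$. By data processing, it is also at most $\Psi(\nu^u)/N'$ when $N'\ge1$. Since $\Psi$ is convex, it suffices to prove

$$
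\mathbb E\int\Psi(\nu)\,g(d\nu\mid X^{\mathcal V})\le C\Lambda^2k_\mu. \tag{4}
$$

*Step 1: the marginal likelihood.* For $\mathcal W\subset\mathcal V$, put $f(\mathcal W)=\int\prod_{v\in\mathcal W}P_\nu(X^v)\,g(d\nu)$. Let

$$
Z=\log\frac{\prod_{v\in\mathcal V}P_\mu(X^v)}{f(\mathcal V)}.
$$

We show that $\mathbb EZ\le C\Lambda k_\mu$. Take $\mu'=\sum_{j\le J}\omega_j\delta_{\theta_j}$. In the definition of $k_\mu$, we may assume $J\le N+1$. Set $r=1/(N(\bar n+1))$, and consider the event

$$
\bar\theta_j\in(1-r)\theta_j+r\Theta,\qquad\beta_j\in(1-r)\omega_j+[0,r/(2J)]\qquad(j\le J).
$$

Write $\bar\beta_j=1-\beta_1-\dots-\beta_j$. The density of $(\beta_1,\dots,\beta_J)$ is $\alpha^J\bar\beta_J^{\alpha-1}/\prod_{j<J}\bar\beta_j$. On this event $\bar\beta_J\ge r/2$, so the density is at least $\alpha^J(r/2)^\alpha$. By (3), the event has probability at least $e^{-CJ\Lambda}$. On it, $P_\nu\ge(1-r)^{\bar n+1}P_{\mu'}$ for all observed lengths. Since $(1-r)^{1/r}\ge1/4$,

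$$
f(\mathcal W)\ge e^{-CJ\Lambda}\prod_{v\in\mathcal W}P_{\mu'}(X^v).
$$

By Lemma 2, adding a user $v$ to $\mathcal W$ multiplies $f$ by at least $e^{-C\Lambda}P_\mu(X^v)$. Add the users of $\mathcal V\setminus\mathcal W$ one at a time, and choose the best $\mathcal W$. This gives

$$
Z\le CJ\Lambda+\sum_{v\in\mathcal V}\min\Big\{C\Lambda,\ \log^+\frac{P_\mu(X^v)}{P_{\mu'}(X^v)}\Big\}.
$$

For $A,y\ge0$, we have $\min\{A,y\}\le(1+A)(1-e^{-y})$. The $v$-th term therefore has mean at most $C\Lambda\,\mathrm{TV}(P^v_\mu,P^v_{\mu'})$. Taking the infimum over $\mu'$ proves the claim.

*Step 2: a partition of the priors.* Let $\delta=N^{-2}$. Divide $\Theta$ into $Q\le e^{C\Lambda}$ boxes, in each of which corresponding rows differ by at most $\delta/\bar n$ in total variation. Group the priors into *cells* according to the integers $\lfloor Q\nu(\text{box})/\delta\rfloor$. Each cell is closed under mixtures.

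If $\nu,\nu'$ lie in one cell, coupling gives $\mathrm{TV}(P^v_\nu,P^v_{\nu'})\le2\delta$. Also, $|H^2(p,q)-H^2(p,q')|\le2H(q,q')$. So on a cell $A$,

$$
\Psi\le\Psi_A+4,\qquad\text{where }\Psi_A=\sum_{v\in\mathcal V}\inf_{\nu\in A}H^2(P^v_\mu,P^v_\nu).
$$

Let $T$ be the number of boxes of mass at least $\delta/Q$. At most $(Q^2/\delta)^t\le e^{C\Lambda t}$ cells have $T=t$. Under $g$, we have $T\le\min\{j:\bar\beta_j<\delta/Q\}$. The points $-\log\bar\beta_j$ form a Poisson process of rate $\alpha$, so this minimum is one plus a Poisson variable of mean at most $C\Lambda$.

Put $s=1/(2\Lambda)\le1/2$. The Hölder and Cauchy–Schwarz inequalities give

$$
\sum_Ag(A)^{1-s}\le\sum_{t\ge1}e^{Ct}g(T=t)^{1/2}\le\big(E_ge^{(2C+1)T}\big)^{1/2}\le e^{C'\Lambda}. \tag{5}
$$

*Step 3: the posterior.* Let $I_A=\int_A\prod_{v\in\mathcal V}(P_\nu/P_\mu)(X^v)\,g(d\nu)$. Reveal the users one at a time. Revealing $v$ multiplies the integral, if it is not already zero, by $(P_{\bar\nu}/P_\mu)(X^v)$, where $\bar\nu\in A$ depends only on earlier users. By Hölder's inequality,

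$$
\sum_xP^v_\mu(x)^sP^v_{\bar\nu}(x)^{1-s}\le\Big(\sum_x\sqrt{P^v_\mu(x)P^v_{\bar\nu}(x)}\Big)^{2s}\le e^{-sH^2(P^v_\mu,P^v_{\bar\nu})}.
$$

Thus $\mathbb EI_A^{1-s}\le g(A)^{1-s}e^{-s\Psi_A}$. The posterior mass of $A$ is $\pi_A=e^ZI_A\le1$, so Jensen's inequality gives

$$
s\sum_A\pi_A\Psi_A\le\log\sum_A\pi_A^{1-s}e^{s\Psi_A}=(1-s)Z+\log\sum_AI_A^{1-s}e^{s\Psi_A}.
$$

By Step 1, (5) and Jensen's inequality again, the right-hand side has mean at most $C\Lambda k_\mu$. This proves (4). $\square$

For the next three lemmas, fix $a$ and $n$. A trajectory from $a$ has a vector $m=(m_e)_{e\in\mathcal E}$ of transition counts. Put $m_i=\sum_jm_{ij}$ and $|m|=\sum_em_e$. The vector $m$ determines the final location and the likelihood $\theta^m=\prod_e\theta_e^{m_e}$. We write $P_\nu(m)$, $P^*(m)$ and $q_\nu(m)$ for the values at any one trajectory with these counts. Then $P^*(m)=\hat\theta^m$, where $\hat\theta_{ij}=m_{ij}/m_i$ on the support of $m$.

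Let $W(m)$ be the number of trajectories from $a$ with counts $m$. We use Whittle's formula [21], in the form given by the BEST theorem [22]. Suppose that $m$ is a nonnegative integer vector whose support touches $a$, and whose outflow minus inflow is $\mathbf 1_a-\mathbf 1_{a'}$. Then

$$
W(m)=\tau(m)\prod_i\frac{m_i!}{\prod_jm_{ij}!},\qquad\tau(m)=\sum_{\mathcal T}\prod_{(i,j)\in\mathcal T}\frac{m_{ij}}{m_i}, \tag{6}
$$

where $\mathcal T$ ranges over the spanning trees of the support graph that are directed towards $a'$.

For each count vector with $|m|=n$, fix a decomposition

$$
m=\mathbf 1_{\rm path}+\sum_\gamma t_\gamma\mathbf 1_\gamma
$$

into a simple, possibly empty, path and at most $|\mathcal E|$ simple cycles with positive integer multiplicities. To obtain one, remove a simple path from $a$ to the final location. Then repeatedly remove the largest possible multiple of a cycle, which empties an edge each time.

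For $0<\lambda\le1$, define

$$
b=b(m,\lambda)=\sum_\gamma\lfloor\lambda t_\gamma\rfloor\mathbf 1_\gamma,\qquad\xi=\lambda m-b.
$$

With $B=|\mathcal E|+1$, we have

$$
0\le\xi_e\le\min\{\lambda m_e,B\},\qquad\text{and hence}\qquad\xi_e^2\le B\lambda m_e. \tag{7}
$$

**Lemma 8.** Let $|m|=n$, and let $l\ge1$ be an integer with $l\lambda\le1/2$.

(i) The vector $m-lb$ is the count vector of a trajectory from $a$, with the same support and final location as $m$. Moreover,
$$W(m-lb)\,\hat\theta^{-lb}\ge c\,e^{-Cl^2\lambda}\,W(m).$$

(ii) If $\theta^m>0$ and $S=\log(\hat\theta^m/\theta^m)$, then $|\log(\hat\theta^b/\theta^b)|\le C(\lambda S+\sqrt{\lambda S})$.

(iii) Consider the map $(m,s)\mapsto m-l\,b(m,s/n)$, defined for $|m|=n$ and integers $B^2\le s\le n/(2l)$. It is at most $C$-to-one, and its values have fewer than $n$ transitions.

*Proof.* All sums over edges are restricted to the support of $m$.

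(i) Let $m'=m-lb$. Then $m/2\le m'\le m$, and $m'$ has the same net flow as $m$. So (6) applies to $m'$, and $\tau(m')\ge2^{-L}\tau(m)>0$.

Fix a row $i$ with $m_i>0$, and put $y_j=lb_{ij}$ and $y=\sum_jy_j$. Apart from $\tau$, this row contributes to $W(m')\hat\theta^{-lb}/W(m)$ the factor

$$
\Pi_i=\frac{\prod_j\prod_{0\le r<y_j}(1-r/m_{ij})}{\prod_{0\le r<y}(1-r/m_i)}.
$$

Let $F(z)=-\int_0^z\log(1-t)\,dt$. For integers $0\le y\le t/2$, comparison with the integral gives

$$
tF(y/t)-\log2\le-\sum_{0\le r<y}\log(1-r/t)\le tF(y/t).
$$

Therefore

$$
\log\Pi_i\ge m_iF(y/m_i)-\sum_jm_{ij}F(y_j/m_{ij})-\log2.
$$

Expand $F$ around $l\lambda$, using $y_j/m_{ij}=l\lambda-l\xi_{ij}/m_{ij}$. The terms of order zero and one cancel, and $0\le F''\le2$ on $[0,1/2]$. By (7),

$$
\log\Pi_i\ge-l^2\sum_j\xi_{ij}^2/m_{ij}-\log2\ge-Cl^2\lambda-\log2.
$$

Multiplying over the rows proves (i).

(ii) Put $\phi_e=\log(\hat\theta_e/\theta_e)$, so that $S=\sum_em_e\phi_e$. Since $\theta$ is stochastic, $\sum_em_e(e^{-\phi_e}-1)\le0$. Hence

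$$
\sum_em_e(e^{-\phi_e}-1+\phi_e)\le S.
$$

The inequality $e^{-t}-1+t\ge\min\{t^2,|t|\}/3$ now gives $|\phi_e|\le\sqrt{3S/m_e}+3S/m_e$. By (7), $\xi_e|\phi_e|\le\sqrt{3B\lambda S}+3\lambda S$. The claim follows from $\log(\hat\theta^b/\theta^b)=\lambda S-\sum_e\xi_e\phi_e$.

(iii) With $\lambda=s/n$, (7) gives $s-B^2<|b|\le s$, so $b\ne0$. The image $m'$ determines $|b|=(n-|m'|)/l$, which leaves at most $B^2$ values of $s$. Also,

$$
b=\frac{\lambda m'-\xi}{1-l\lambda}.
$$

Given $m'$ and $s$, each integer $b_e$ thus lies in a known interval of length at most $2B$. Finally, $m=m'+lb$. $\square$

Now fix priors $\mu,\nu$ such that $\mathcal K=\mathrm{KL}(P_\mu^{a,n},P_\nu^{a,n})$ is finite. For $|m|\le n$, put

$$
p(m)=W(m)P_\mu(m),\qquad h(m)=H^2\big(q_\mu(m),q_\nu(m)\big).
$$

Vectors with $p(m)=0$ are omitted from sums. The chain rule and $H^2\le\mathrm{KL}$ give

$$
\sum_{|m|<n}p(m)h(m)\le\mathcal K. \tag{8}
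$$

Call a vector with $|m|=n$ *$D$-regular* if $\min\{P_\mu(m),P_\nu(m)\}\ge e^{-D}P^*(m)$. Say that real weights $w_1,\dots,w_M$ have *order* $K\ge1$ if $\sum_lw_lf(l)=f(0)$ for all polynomials $f$ of degree less than $K$. Write $\|w\|=\sum_l|w_l|$.

**Lemma 9.** There is a constant $C_1\ge1$ with the following property. Let $w$ have order $K$, let $\lambda,D>0$, and put

$$
\rho=C_1M\sqrt{\lambda D},\qquad\eta=\|w\|\,(e^4\rho/K)^Ke^{4\rho}.
$$

Assume that $\lambda D\le1$, $\lambda M\le1/2$ and $2(K+\rho)\le D$. Then every $D$-regular $m$ satisfies, with $b=b(m,\lambda)$,

$$
p(m)h(m)\le Ce^{C\rho}\|w\|\sum_{l=1}^M|w_l|\,p(m-lb)h(m-lb)+C(\eta^2+e^{-D})\,p(m). \tag{9}
$$

*Proof.* Let $\theta,\theta'$ be independent draws from the posteriors given $m$ under $\mu$ and $\nu$, and let $E$ denote expectation over them. Put $S=\log(\hat\theta^m/\theta^m)$ and $Y=\log(\hat\theta^b/\theta^b)$. Define $S',Y'$ in the same way from $\theta'$, and let

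$$
Z=Y+Y',\qquad U=2+(S+S')/D.
$$

Regularity gives $Ee^S\le P^*(m)/P_\mu(m)\le e^D$, and likewise $Ee^{S'}\le e^D$. By Jensen's inequality,

$$
Ee^{tU}\le e^{4t}\quad(0\le t\le D),\qquad EU\le4. \tag{10}
$$

Since $\lambda D\le1$, we have $\lambda S+\sqrt{\lambda S}\le2\sqrt{\lambda D}\,(1+S/D)$. For a suitable $C_1$, Lemma 8(ii) then gives

$$
M(|Y|+|Y'|)\le\rho U.
$$

So for $0\le l\le M$, both $z_l=Ee^{lZ}$ and $Ee^{lY}$ lie in $[e^{-4\rho},e^{4\rho}]$.

*Probabilities.* As $m-lb$ and $m$ have the same support, $P_\mu(m-lb)=P_\mu(m)\,\hat\theta^{-lb}Ee^{lY}$. Also $l^2\lambda\le\rho^2/D\le\rho$. Lemma 8(i) therefore gives

$$
p(m)\le Ce^{C\rho}p(m-lb). \tag{11}
$$

*Predictions.* Let $i$ be the common final location, and let $\theta_i,\theta_i'$ be the corresponding rows. Denote by $\Delta_l$ and $\sigma_l$ the difference and the sum of $q_\mu(m-lb)$ and $q_\nu(m-lb)$. By Bayes' rule and independence,

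$$
z_l\Delta_l=E[(\theta_i-\theta_i')e^{lZ}],\qquad z_l\sigma_l=E[(\theta_i+\theta_i')e^{lZ}].
$$

Hence

$$
\Delta_0=\sum_{l=1}^Mw_lz_l\Delta_l+E[(\theta_i-\theta_i')\,\Xi],\qquad\Xi=1-\sum_{l=1}^Mw_le^{lZ}. \tag{12}
$$

The weights cancel the Taylor terms of $\Xi$ of degree less than $K$ in $Z$. Using $U\le e^{U-1}$ and $K!\ge(K/e)^K$, we get

$$
|\Xi|\le\|w\|\frac{(\rho U)^K}{K!}e^{\rho U}\le\|w\|(\rho/K)^Ke^{(K+\rho)U}.
$$

By (10), $E\,\Xi^2\le\eta^2$.

*Hellinger distances.* Define the norm $\|v\|_*^2=\sum_jv_j^2/(\sigma_{0,j}+e^{-D})$. By (2) and $|\Delta_{0,j}|\le\sigma_{0,j}$,

$$
h(m)\le\|\Delta_0\|_*^2+Le^{-D}.
$$

Since $E(\theta_{ij}-\theta'_{ij})^2\le\sigma_{0,j}$, the Cauchy–Schwarz inequality shows that the remainder in (12) has squared norm at most $L\eta^2$.

Next, (10) gives $E[e^{\rho U}\mathbf 1_{U>5}]\le e^{-5(D-\rho)}e^{4D}=e^{5\rho-D}$. Splitting the expectation that defines $\sigma_l$ at $U=5$, we obtain

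$$
\sigma_{l,j}\le2e^{9\rho}(\sigma_{0,j}+e^{-D}).
$$

By (2), $\|\Delta_l\|_*^2\le4e^{9\rho}h(m-lb)$. Taking norms in (12) and applying Cauchy–Schwarz now yields

$$
h(m)\le8e^{17\rho}\|w\|\sum_l|w_l|\,h(m-lb)+2L\eta^2+Le^{-D}.
$$

Multiply by $p(m)$ and use (11). $\square$

The last lemma bounds the error at time $n$, namely $\mathcal R=\sum_{|m|=n}p(m)h(m)$.

**Lemma 10.**

(i) Suppose that $D\ge8$, $n\ge CD^5$, and $P_\nu(m)\ge e^{-D}P^*(m)$ whenever $|m|=n$. Then
$$\mathcal R\le\frac{CD^6}{n}\,\mathcal K+Cn^{|\mathcal E|}e^{-D}.$$

(ii) For each $\epsilon\in(0,1/8]$, there is $\beta_\epsilon>0$ such that, whenever $1/\epsilon\le D\le\beta_\epsilon n$,
$$\mathcal R\le Ce^{C\epsilon D}\mathcal K+Cn^{|\mathcal E|}e^{-D}.$$
If moreover $\mathcal K=0$, then $h(m)\le Ce^{-D}$ for every $D$-regular $m$. The constants $C$ do not depend on $\epsilon$.

*Proof.* There are at most $(n+1)^{|\mathcal E|}$ count vectors, and $W(m)P^*(m)\le1$ for each. Hence every prior $\pi$ satisfies

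$$
P^{a,n}_\pi\big(P_\pi(X)<e^{-D}P^*(X)\big)\le(n+1)^{|\mathcal E|}e^{-D}.
$$

In case (i), the irregular vectors therefore contribute at most $Cn^{|\mathcal E|}e^{-D}$ to $\mathcal R$. In case (ii), they contribute at most $Cn^{|\mathcal E|}e^{-D}+4\mathcal K$, because $P(A)\le2P'(A)+2H^2(P,P')$ for any laws $P,P'$ and event $A$. It remains to treat the regular vectors.

(i) Take $K=\lfloor D/4\rfloor$ and $M=K^2$. Set

$$
w_{r^2}=2(-1)^{r+1}\binom{2K}{K+r}\Big/\binom{2K}{K}\qquad(1\le r\le K),
$$

and let all other weights vanish. These weights have order $K$, since $\sum_{r=-K}^K(-1)^r\binom{2K}{K+r}f(r^2)=0$ when $\deg f<K$. Also $\|w\|\le4^K/\binom{2K}K\le2\sqrt K$.

Let $\lambda=s/n$, where $s$ is an integer with $B^2\le s\le c_1n/D^5$. If the constant $c_1$ is small, then $\rho\le1$ and the assumptions of Lemma 9 hold. Moreover,

$$
\eta^2\le CK(e^4/K)^{2K}\le Ce^{-D}.
$$

Since $n\ge CD^5$, there are at least $cn/D^5$ such values of $s$. Sum (9) over the regular $m$ and average over $s$. For each $l$, Lemma 8(iii) and (8) bound the sum of $p(m-lb)h(m-lb)$ over all pairs $(m,s)$ by $C\mathcal K$. The regular vectors thus contribute at most $C\|w\|^2D^5\mathcal K/n+Ce^{-D}$, as required.

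(ii) Take $K=M=\lceil\epsilon D\rceil\le2\epsilon D$, $w_l=(-1)^{l+1}\binom Kl$ and $\lambda=B^2/n$. The weights have order $K$ and satisfy $\|w\|\le2^K$. Also $\rho/K\le C_1B\sqrt{\beta_\epsilon}$.

Choose $\beta_\epsilon$ so that $2e^8C_1B\sqrt{\beta_\epsilon}\le e^{-1/\epsilon}$. Then $\lambda D\le1$ and $\rho\le K\le D/4$, so Lemma 9 applies, with

$$
\eta\le(2e^8\rho/K)^K\le e^{-D}.
$$

Summing (9) over the regular $m$, and using Lemma 8(iii) and (8), gives the bound on $\mathcal R$. If $\mathcal K=0$, the sum in (9) vanishes by (8), which gives the last claim. $\square$

*Proof of Theorem 3.* The trajectory $X^u$ is independent of $\nu^u$. By Lemma 2, the regret is $\mathbb E\mathcal R$, with $\nu=\nu^u$ and $a=a^u$. Lemma 7 gives

$$
\mathbb E\mathcal K\le C\Lambda^3nr_u.
$$

Let $D_0=C_2\Lambda$. Choose $C_2\ge8$ so large that $P_{\nu^u}\ge e^{-D_0}P^*$ and $n^{|\mathcal E|}e^{-D_0}\le1/(N\bar n)$. Note that $1/(N\bar n)\le r_u$, because $k_\mu\ge1$. Lemma 10(i) with $D=D_0$ proves (i).

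For (ii), we may assume $n<C\Lambda^5$ by (i), so that $\mathbb E\mathcal K\le C\Lambda^8r_u$. Fix $\epsilon'\in(0,1/8]$, to be chosen in terms of $\epsilon$. If $\beta_{\epsilon'}n<1/\epsilon'$, then $n$ is bounded and the claim follows from $H^2\le2$. Otherwise, apply Lemma 10(ii) with

$$
D=\min\big\{\max\{D_0,1/\epsilon'\},\ \beta_{\epsilon'}n\big\}.
$$

This gives

$$
\mathbb E\mathcal R\le C\Lambda^8e^{C\epsilon'\Lambda}r_u+Cn^{|\mathcal E|}e^{-\beta_{\epsilon'}n}.
$$

Choosing $\epsilon'$ with $C\epsilon'\le\epsilon/2$ proves (ii).

For (iii), the chain rule gives $\mathcal R\le\mathrm{KL}(P_\mu^{a,n+1},P_{\nu^u}^{a,n+1})$. Apply Lemma 7 with $n'=n+1$. $\square$

*Proof of Theorem 4.* Take $\epsilon=1/8$ and $D=\beta_\epsilon n$. We may assume $D\ge8$, since otherwise $n$ is bounded. Outside an event of probability at most $(n+1)^{|\mathcal E|}e^{-D}$, we have $P_\mu(X)\ge e^{-D}P^*(X)$. The counts of $X$ are then $D$-regular for all $\nu$ with $P_\nu^{a,n}=P_\mu^{a,n}$ simultaneously. The last claim of Lemma 10(ii) bounds the supremum by $Ce^{-D}$. On the exceptional event, it is at most $2$. $\square$

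### D. Proof of Theorem 5

Choose two distinct successors $i^+,i^-$ of each location $i$. Let $V$ be the matrix with entries $V_{ii^\pm}=\pm1$ and zeros elsewhere. We use the fact that $H(p,q)\ge|p_j-q_j|$ for every $j$.

*The exponential bound.* Let $\theta=\theta^{\rm un}+(t/L)V$ with $t=\cos\phi$. Under $\mu^+$, let $\phi$ be uniform on $\{2j\pi/(n+1)\}_{j=0}^n$. Under $\mu^-$, let it be uniform on $\{(2j+1)\pi/(n+1)\}_{j=0}^n$.

Under $\mu^\pm$, the mean of $\cos r\phi$ is $0$ for $1\le r\le n$ and $\pm1$ for $r=n+1$. So the moments of $t$ agree up to order $n$, and those of order $n+1$ differ by $2^{1-n}$. In particular, the data have the same law under both priors.

Let $x$ start at $a^u$ and make $n$ moves of the form $i\to i^+$, and let $p=P_{\mu^\pm}(x)$. The likelihood of $n+1$ such moves is a polynomial of degree $n+1$ in $t$, with leading coefficient $L^{-n-1}$. Thus $p>0$, and one coordinate of $q_{\mu^+}(x)-q_{\mu^-}(x)$ equals $2^{1-n}L^{-n-1}/p$. Every predictor therefore satisfies

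$$
R^u(\hat q,\mu^+)+R^u(\hat q,\mu^-)\ge\frac p2\Big(\frac{2^{1-n}L^{-n-1}}p\Big)^2\ge e^{-Cn}.
$$

*The bound over $\mathcal M_k$.* Let $\|\cdot\|$ denote the Euclidean norm. If all entries of $\theta,\theta'$ on $\mathcal E$ are at least $1/(4L)$, then

$$
\sum_x\sqrt{P_\theta(x)P_{\theta'}(x)}\le Ce^{-cn\|\theta-\theta'\|^2}, \tag{13}
$$

where $x$ ranges over trajectories from $a^u$ with $n$ transitions. Indeed, the sum is the probability of surviving $n$ steps under the substochastic matrix $(\sqrt{\theta_e\theta_e'})_e$. Some row of this matrix has killing probability at least $c\|\theta-\theta'\|^2$. From any location, that row is reached within $L-1$ steps with probability at least $(4L)^{-L}$. Splitting the trajectory into blocks of $L$ steps gives (13).

*Step 1: the priors.* Let $s=c_0/\sqrt n$. The constants $c_0\le1/(4L)$ and $t_0\ge6\sqrt L$ are fixed in Step 2. Choose $\theta_1,\dots,\theta_J\in\Theta$, with entries at least $1/(2L)$ on $\mathcal E$, such that

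$$
t_{lj}:=\|\theta_l-\theta_j\|/s\ge t_0\qquad(l\ne j).
$$

A grid near $\theta^{\rm un}$ allows this with $c\min\{k,n^{d/2},N\}\le J\le\min\{k,N\}$.

Put $\theta_j^\pm=\theta_j\pm sV$ and $\varepsilon=\frac14\sqrt{J/N}$. For $\sigma\in\{-1,1\}^J$, define

$$
\mu_\sigma=\frac1{2J}\sum_{j=1}^J\Big((1+\sigma_j\varepsilon)\delta_{\theta_j^+}+(1-\sigma_j\varepsilon)\delta_{\theta_j^-}\Big).
$$

Both $\theta_j^\pm$ lie in the cluster centred at $\theta_j$, so $\mu_\sigma\in\mathcal M_k$. If $\sigma,\sigma'$ differ in one coordinate, then

$$
\mathrm{KL}(\mu_\sigma,\mu_{\sigma'})\le\chi^2(\mu_\sigma,\mu_{\sigma'})\le\frac{16\varepsilon^2}{3J}=\frac1{3N}.
$$

By data processing and Pinsker's inequality, the two laws of $X^{\mathcal U\setminus\{u\}}$ are within $1/2$ in total variation.

*Step 2: typical trajectories.* Write $P_j^\pm=P_{\theta_j^\pm}$ and $P_j=P_j^++P_j^-$. Let $\mathcal G_j$ be the set of trajectories $x$ of user $u$ such that

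$$
\frac12\le\frac{P_j^+(x)}{P_j^-(x)}\le2,\qquad\sum_{l\ne j}t_{lj}P_l(x)\le\frac14P_j(x).
$$

The second condition makes these sets disjoint. We claim that $P_j^-(\mathcal G_j)\ge1/2$.

We have $\chi^2(P_j^+,P_j^-)\le(1+32Ls^2)^n-1$, which is at most $1/16$ for small $c_0$. By Chebyshev's inequality, the first condition then fails with $P_j^-$-probability at most $1/4$.

For the second condition, apply Markov's inequality to the square root of $\sum_{l\ne j}t_{lj}P_l/P_j^-$. Since $\|\theta_l^\pm-\theta_j^-\|\ge st_{lj}/2$, (13) bounds the failure probability by

$$
C\sum_{l\ne j}\sqrt{t_{lj}}\;e^{-cc_0^2t_{lj}^2}.
$$

By a volume comparison, at most $Ct^d$ indices $l$ have $t_{lj}\le t$. The sum therefore tends to zero as $t_0\to\infty$, uniformly in $n$ and $J$. Fix $t_0$ so that the bound is at most $1/4$. This proves the claim.

*Step 3: separation of the predictions.* Let $x\in\mathcal G_j$ end at $i$, and put $z=(P_j^+(x)-P_j^-(x))/P_j(x)$, so that $|z|\le1/3$. With $y=\sigma_j\varepsilon$, Bayes' rule gives

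$$
q_{\mu_\sigma}(x)_{i^+}-(\theta_j)_{ii^+}=\frac{s(z+y)+A_1}{1+yz+A_0}.
$$

Here $A_0$ and $A_1$ collect the contributions of the pairs $l\ne j$, and do not depend on $\sigma_j$. The second condition defining $\mathcal G_j$ gives $0\le A_0\le1$ and $|A_1|\le s$. For $|y|\le1/4$, the derivative of the fraction in $y$ is

$$
\frac{s(1-z^2+A_0)-zA_1}{(1+yz+A_0)^2}\ge\frac s{20}.
$$

Flipping $\sigma_j$ thus changes this coordinate of the prediction by at least $\varepsilon s/10$.

*Step 4: averaging.* Fix $X^u=x\in\mathcal G_j$, and let $\sigma,\sigma'$ differ only at $j$. By Steps 1 and 3, the conditional regrets of any predictor under $\mu_\sigma$ and $\mu_{\sigma'}$ sum to at least $\frac14(\varepsilon s/10)^2$. Also, $P_{\mu_\sigma}(x)\ge\frac3{8J}P_j^-(x)$ for every $\sigma$. Summing over the disjoint sets $\mathcal G_j$ gives

$$
2^{-J}\sum_\sigma R^u(\hat q,\mu_\sigma)\ge\frac{c\,\varepsilon^2s^2}J\sum_{j=1}^JP_j^-(\mathcal G_j)\ge\frac{cJ}{nN}.
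$$

The choice of $J$ completes the proof. $\square$
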